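# Cuts Below Orderings: A sandwich theorem for Eulerian directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-acyclic dicut of a directed graph places the vertices in $k$ ordered positions and counts the edges that go strictly forward. Finding the best one is NP-hard, and so is finding the best linear ordering. We ask when one can efficiently find a linear ordering that is at least as good as the best $k$-acyclic dicut. This was known to be possible for $k=2$. For Eulerian graphs we show that it is possible for $k=3$, in randomized polynomial time, and NP-hard for every $k\ge4$. The algorithm rounds Newman's semidefinite relaxation, taken with three positions, without any loss. On Eulerian graphs the value of this relaxation is therefore sandwiched between two NP-hard quantities. On arbitrary directed graphs, a variant of the rounding keeps at least $11/12$ of the value.

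## 1 Introduction

Cut problems and vertex ordering problems respond very differently to semidefinite programming. The maximum cut can be approximated to within $.878$ [GW95]. In the linear ordering problem we order the vertices of a directed graph so as to maximize the number of forward edges, and here it is Unique Games-hard to improve on the trivial factor $\frac12$ by any constant [GHM+11].

Newman [New04] connected the two kinds of problem through the *$k$-acyclic dicut* problem, in which only $k$ positions are available and several vertices may share one. The case $k=2$ is the maximum directed cut problem, and the case $k=n$ is linear ordering. She gave a semidefinite relaxation with $n$ positions and studied it as an upper bound on the best ordering.

Her Lemma 1 has a consequence that points the other way. With two positions, the value of the relaxation is a *lower* bound on the best ordering. The value can only grow as positions are added, so at some point it must cross the optimum. How many positions does this take? Below the crossing, the relaxation is an efficiently computable number between two NP-hard ones, like the theta function of Lovász [Lov79].

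The closest earlier result is due to Nakajima and Živný [NŽ25a]. They use linear programming to find, in any directed graph, an ordering at least as good as the maximum directed cut. We know of no such result for $k\ge3$. Kenkre et al. [KPPS15] give a $\frac12$-approximation for the $k$-acyclic dicut problem itself. For graphs that need not be Eulerian, Karp's reduction from vertex cover [Kar72] already makes $k=4$ NP-hard, since the graphs it produces have optimal solutions with four positions.

We answer the question for *Eulerian* graphs, those in which each vertex has equal in-degree and out-degree. On these graphs every cut is crossed equally often in both directions, so directed cuts never certify more than half of the edges. Three positions can certify up to two thirds.

First, we show that on Eulerian graphs the relaxation with three positions can be rounded to an ordering with no loss. We project the vectors onto a random complex line and sort the vertices by angle. On arbitrary directed graphs, a shifted version of this rounding loses at most a twelfth of the value.

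Second, we show that three is the limit. With four positions, the relaxation exceeds the best ordering on an explicit Eulerian graph. Moreover, on Eulerian graphs it is NP-hard to find an ordering within some fixed factor less than one of the best $4$-acyclic dicut.

## 2 Orderings with Few Positions

A graph $G=(V,A)$ is directed and has no loops. Parallel edges are allowed and play the role of weights. A *$k$-labeling* is a map $L:V\to\{1,\dots,k\}$, and an edge $ij$ is *forward* if $L(i)<L(j)$. Let $D_k(G)$ be the maximum number of forward edges of a $k$-labeling, and let $P(G)$ be the maximum for a linear ordering. Breaking ties arbitrarily shows that $D_k(G)\le P(G)$.

### 2.1 A Relaxation with $k$ Positions

Newman describes vertex $i$ by unit vectors $v_i^0=-v_0,\ v_i^1,\dots,v_i^k=v_0$. We work with the differences $x_i^h=\frac12(v_i^h-v_i^{h-1})$. In an integral solution, $x_i^h$ equals $v_0$ if $L(i)=h$ and is zero otherwise.

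$$
\begin{aligned}
(S_k)\qquad \max\ \sum_{ij\in A}\ &\sum_{1\le h<\ell\le k}x_i^h\cdot x_j^\ell\\
x_i^h\cdot x_j^\ell&\ge0 &&\forall i,j,h,\ell\\
x_i^h\cdot x_i^\ell&=0 &&\forall i,\ h\ne\ell\\
\textstyle\sum_h x_i^h&=v_0 &&\forall i\\
v_0\cdot v_0&=1.
\end{aligned}
$$

This is the relaxation of [New04] with $k$ in place of $n$, scaled so that a forward edge counts one. We omit her bisection constraint, since the classes of a labeling may have any sizes. The dimension of the vectors is unrestricted. We write $S_k(G)$ for the optimal value, so $D_k(G)\le S_k(G)$.

For fixed $i$ and $j$, the numbers $x_i^h\cdot x_j^\ell$ form a probability distribution on the pairs $(h,\ell)$. Its marginals are $|x_i^h|^2$ and $|x_j^\ell|^2$.

### 2.2 The Cyclic Part of the Objective

Fix a feasible solution of $(S_3)$ and two distinct vertices $i,j$. Define

$$
f_{ij}=\sum_{h<\ell}x_i^h\cdot x_j^\ell,\qquad
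t_d=\sum_{\ell-h\equiv d\ (\mathrm{mod}\ 3)}x_i^h\cdot x_j^\ell,\qquad
c_i=\frac13\sum_h h\,|x_i^h|^2 .
$$

The numbers $t_0,t_1,t_2$ depend on the pair and sum to one. Put $\chi=t_1-t_2$, and call

$$
q_{ij}=\frac23t_1+\frac13t_2=\frac{1-t_0}{2}+\frac{\chi}{6} \tag{1}
$$

the *cyclic value* of the pair.

Let $\Delta(G)$ be the maximum, over sets $U\subseteq V$, of the number of edges leaving $U$ minus the number entering $U$. This is the quantity studied in Lemma 1 of [New04]. It is zero exactly when $G$ is Eulerian.

**Lemma 1.** *For every pair, $f_{ij}=q_{ij}+c_j-c_i$. Moreover, $\sum_{ij\in A}(c_j-c_i)\le\frac23\Delta(G)$.*

*Proof.* We have $c_j-c_i=\frac13\sum_{h,\ell}(\ell-h)\,x_i^h\cdot x_j^\ell$. For $\ell-h=-2,-1,0,1,2$, the coefficient of $x_i^h\cdot x_j^\ell$ in $q_{ij}$ is $\frac23,\frac13,0,\frac23,\frac13$ respectively. Adding $\frac13(\ell-h)$ gives $0,0,0,1,1$, which proves the identity.

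Each $c_i$ lies in $[\frac13,1]$. The sum $\sum_{ij\in A}(c_j-c_i)$ is the integral, over $\tau\in[\frac13,1]$, of the net number of edges leaving $\{i:c_i\le\tau\}$. The integrand is at most $\Delta(G)$. $\square$

Write $e(w)=\exp(2\pi\sqrt{-1}\,w)$ and $\omega=e(\frac13)$. Following Goemans and Williamson [GW04], we combine the three vectors of a vertex into one complex vector $u_i=\sum_h\omega^hx_i^h$. It has unit length, and

$$
\rho:=\overline{u_i}\cdot u_j=t_0+t_1\omega+t_2\omega^2,\qquad
\operatorname{Re}\rho=\frac{3t_0-1}{2},\qquad
\operatorname{Im}\rho=\frac{\sqrt3}{2}\chi. \tag{2}
$$

Call a solution *strict* if $t_0,t_1,t_2>0$ for all pairs of distinct vertices. In a strict solution $|\rho|<1$. Any solution can be made strict at a cost of at most $\epsilon|A|$: mix its Gram matrix, with weight $\epsilon$, with the expected Gram matrix of a uniformly random $3$-labeling.

## 3 The Angle Between Two Random Projections

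Let $z$ be a vector of independent standard complex Gaussians, and let $g_i=z\cdot u_i$. Define $\theta_i\in\mathbb R/\mathbb Z$ by $g_i=|g_i|\,e(\theta_i)$. Fix two distinct vertices $i,j$ in a strict solution, and let $W\in[0,1)$ be the residue of $\theta_j-\theta_i$. We use the functions

$$
b(w)=\operatorname{Re}\big(\bar\rho\,e(w)\big),\qquad
\psi(w)=\frac{\arccos(-b(w))}{2\pi},\qquad
H(b)=\frac{\arccos(-b)}{\sqrt{1-b^2}},
$$

and the number

$$
s=\frac{1}{2\pi}\,H(\operatorname{Re}\rho)\operatorname{Im}\rho .
$$

The distribution of $W$ is known, and it underlies the analysis of maximum $3$-cut in [GW04]. We derive it in the form that we need. As usual, $y_+=\max(y,0)$.

**Lemma 2.** *The angle $\theta_i$ is uniform and independent of $W$. The variable $W$ has a density, and for $0\le a\le1$,*

$$
2\,E[(W-a)_+]=(1-a)^2-2(1-a)s+\psi(0)^2-\psi(a)^2. \tag{3}
$$

*In particular, $E[W]=\frac12-s$.*

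*Proof.* The pair $(g_i,g_j)$ has density

$$
\frac{1}{\pi^2(1-|\rho|^2)}\exp\left(-\frac{|g_i|^2+|g_j|^2-2b(W)|g_i||g_j|}{1-|\rho|^2}\right).
$$

It depends on the two angles only through $W$, which gives the first statement. For $|b|<1$,

$$
\int_0^\infty\!\!\int_0^\infty \exp\big(-(r^2+r'^2-2brr')\big)\,dr\,dr'=\tfrac12H(b),
$$

because $(r,r')\mapsto(r-br',\sqrt{1-b^2}\,r')$ maps the quadrant onto a sector of angle $\arccos(-b)$. Differentiating in $b$ shows that the same integral with an extra factor $rr'$ equals $\frac14H'(b)$. In polar coordinates, it follows that $W$ has density $(1-|\rho|^2)H'(b(w))$.

Let $F=\frac12\psi^2$. This is a smooth function of period one, with $F'=H(b)b'/(4\pi^2)$ and $F'(0)=s$. We have

$$
b'^2=4\pi^2(|\rho|^2-b^2),\qquad b''=-4\pi^2b,\qquad (1-b^2)H'(b)=1+bH(b).
$$

Therefore

$$
1-F''=1+bH(b)-(|\rho|^2-b^2)H'(b)=(1-|\rho|^2)H'(b).
$$

So the density of $W$ is $1-F''$. Integrating by parts,

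$$
\int_a^1(w-a)(1-F''(w))\,dw=\tfrac12(1-a)^2-(1-a)F'(1)+F(1)-F(a),
$$

and (3) follows by periodicity. $\square$

The next lemma is the reason that three positions can be rounded without loss. If $t_0=0$, then $q_{ij}+q_{ji}=1$, so a lossless rounding has to be exact on the pair for every value of $\chi$. In this case $\operatorname{Re}\rho=-\frac12$ is constant. Hence $s$ is linear in $\chi$, and its slope is exactly the $\frac16$ that (1) requires.

**Lemma 3.** *We have $\psi(0)\le\frac16+\frac{t_0}{3}$. Also, $s=\kappa\chi/6$ for some $\kappa\ge1$, and $|s-\chi/6|\le t_0/2$. Consequently,*

$$
1-E[W]\ge q_{ij}. \tag{4}
$$

*Proof.* By (2), the first claim says that

$$
Q(t)=\frac{1-3t}{2}-\cos\frac{\pi(1+2t)}{3}
$$

is nonnegative at $t=t_0$. We have $Q(0)=Q(1)=0$. The derivative $Q'(t)=-\frac32+\frac{2\pi}{3}\sin\frac{\pi(1+2t)}{3}$ is concave on $[0,1]$ and positive at $0$. So $Q$ first increases and then decreases, and $Q\ge0$ on $[0,1]$.

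Since $H(-\frac12)=2\pi/(3\sqrt3)$, we have $s=\kappa\chi/6$ with

$$
\kappa=\frac{H(\operatorname{Re}\rho)}{H(-\frac12)}=\frac{6\,\psi(0)}{\sqrt{(1-t_0)(1+3t_0)}}.
$$

The function $H$ is increasing, because $H(-\cos\phi)=\phi/\sin\phi$. As $\operatorname{Re}\rho\ge-\frac12$, we get $\kappa\ge1$. The second expression gives $\kappa(1-t_0)\le6\psi(0)\le1+2t_0$. Using $|\chi|\le1-t_0$,

$$
\Big|s-\frac\chi6\Big|\le\frac{(\kappa-1)(1-t_0)}{6}\le\frac{t_0}{2}.
$$

Finally, $1-E[W]=\frac12+s\ge\frac12+\frac\chi6-\frac{t_0}{2}=q_{ij}$. $\square$

For graphs that are not Eulerian we need one more estimate.

**Lemma 4.** *Let $a^*=\frac12-\frac\chi6$. Then $E[(W-a^*)_+]\le\frac1{12}+\frac{5}{12}t_0$.*

*Proof.* We bound the right side of (3). By Lemma 3,

$$
(1-a^*)^2-2(1-a^*)s=\frac14+\Big(\frac\chi6-s\Big)+\frac{\chi^2}{36}(1-2\kappa)\le\frac14+\frac{t_0}{2}. \tag{5}
$$

Let $\gamma=\pi\chi/3$, so that $2\pi a^*=\pi-\gamma$. We have $1-\cos\gamma\le\gamma^2/2$. Concavity of the sine on $[0,\pi/3]$ gives $\sin|\gamma|\ge\frac{\sqrt3}{2}|\chi|$. Hence, by (2),

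$$
b(0)+b(a^*)=(1-\cos\gamma)\operatorname{Re}\rho+\sin\gamma\,\operatorname{Im}\rho
\ge\Big(\frac34-\frac{\pi^2}{36}\Big)\chi^2\ge0.
$$

This means that $\psi(a^*)\ge\frac12-\psi(0)\ge0$. Therefore

$$
\psi(0)^2-\psi(a^*)^2\le\psi(0)-\frac14\le\frac{t_0}{3}-\frac1{12}. \tag{6}
$$

Adding (5) and (6) and dividing by two proves the lemma. $\square$

## 4 A Lossless Rounding

We can now prove the main theorem.

**Theorem 1.** *Every Eulerian graph $G$ satisfies*

$$
D_3(G)\le S_3(G)\le P(G),
$$

*and an ordering with at least $D_3(G)$ forward edges can be found with high probability in randomized polynomial time.*

*Every directed graph $G$ satisfies*

$$
P(G)\ge\max\Big\{S_3(G)-\tfrac23\Delta(G),\ \tfrac{11}{12}S_3(G)\Big\},
$$

*and an ordering with at least $\frac{11}{12}D_3(G)$ forward edges can be found in the same sense.*

The algorithm takes a strict solution of $(S_3)$ and a real *offset* $a_i$ for each vertex.

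1. Draw $z$ and compute the angles $\theta_i$.
2. Let $r_i$ be the representative of $\theta_i$ in the interval $[a_i,a_i+1)$.
3. Order the vertices by increasing $r_i$.

With all offsets zero, this cuts the circle at one point and reads off the vertices in turn. Ties have probability zero.

**Lemma 5.** *Let $a=a_j-a_i$. Then $\Pr[r_i<r_j]\ge1-E[(W-a)_+]$.*

*Proof.* Condition on $W$, which we may assume lies in $(0,1)$. By Lemma 2, each of $\theta_i$ and $\theta_j$ is still uniform, so $r_j-r_i$ has mean $a$. Thus the integer $N=r_j-r_i-W$ has mean $a-W$. It differs from its mean by less than one, and $r_i<r_j$ exactly when $N\ge0$.

If $a\ge W$, then $N>-1$, so $N\ge0$ always. If $a<W$, then $N\le0$ always. In that case the indicator of the event $N\ge0$ is at least $1+N$, so the event has probability at least $1+a-W$. Averaging over $W$ finishes the proof. $\square$

**Proof of Theorem 1:** Fix a strict solution, and let $Z=\sum_{ij\in A}f_{ij}$ be its value.

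First take all offsets to be zero. By Lemma 5 and (4), each edge $ij$ is forward with probability at least $q_{ij}$. By Lemma 1, the expected number of forward edges is at least $Z-\frac23\Delta(G)$. On an Eulerian graph this is $Z$.

Next take $a_i=c_i$. We claim that each edge $ij$ is forward with probability at least $\frac{11}{12}f_{ij}$. Let $a=c_j-c_i$, so that $f_{ij}=q_{ij}+a$. If $a\le0$, then Lemma 5 and (4) give probability at least $1-E[W]+a\ge f_{ij}$.

Suppose that $a>0$. We have $f_{ij}\le1-t_0$, while $q_{ij}+a^*=1-\frac{t_0}{2}$ by (1). Hence $a\le a^*$. The function

$$
R(y)=1-E[(W-y)_+]-\tfrac{11}{12}(q_{ij}+y)
$$

is concave. By (4), $R(0)\ge0$. By Lemma 4,

$$
R(a^*)\ge\frac{11}{12}-\frac{5}{12}t_0-\frac{11}{12}\Big(1-\frac{t_0}{2}\Big)=\frac{t_0}{24}\ge0.
$$

So $R(a)\ge0$, and the claim follows from Lemma 5. Since $Z$ can be taken arbitrarily close to $S_3(G)$, all the inequalities of the theorem follow.

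For the algorithm, we compute a strict solution with $Z\ge S_3(G)-\frac1{24}$. As in [GW95], we leave aside the routine questions of numerical precision. Let $T=D_3(G)$ in the Eulerian case and $T=\frac{11}{12}D_3(G)$ in general. With the corresponding offsets, the number $X$ of forward edges has mean at least $T-\frac1{24}$.

Now $X$ is an integer between $0$ and $|A|$, and $X<T$ implies $X\le T-\frac1{12}$. Hence $\Pr[X\ge T]\ge1/(24(|A|+1))$. We repeat the rounding polynomially many times and keep the best ordering. $\square$

## 5 Four Positions

A fourth position destroys the sandwich. Unless $\mathrm P=\mathrm{NP}$, no other efficiently computable bound can restore it.

**Theorem 2.** *(a) There is a constant $\eta>0$ such that it is NP-hard to distinguish Eulerian graphs with $D_4(G)=\frac23|A|$ from Eulerian graphs with $P(G)\le(\frac23-\eta)|A|$.*

*(b) There is an Eulerian graph with $S_4(G)>P(G)$.*

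Since $D_k$ and $S_k$ are nondecreasing in $k$, both obstructions persist for every $k\ge4$.

We reduce from positive one-in-three satisfiability. A formula $\varphi$ is a list of $m$ clauses. Each clause is a triple of variables, with repetitions allowed, and it is satisfied if exactly one of its three entries is true.

The graph $G_\varphi$ has a root $o$, and three vertices $y^1,y^2,y^3$ for each variable $y$. Let $C_y$ be the cycle $o\to y^1\to y^2\to y^3\to o$. For each clause, take a new copy of the grid of integer points $(a,b)$ with $0\le b\le a\le4$, and add the directed triangles

$$
\begin{aligned}
(a,b)\to(a+1,b)\to(a+1,b+1)\to(a,b),&\qquad 0\le b\le a\le3,\\
(a,b)\to(a,b+1)\to(a+1,b+1)\to(a,b),&\qquad 0\le b<a\le3.
\end{aligned}
$$

There are ten triangles of the first kind and six of the second. Each interior grid edge occurs in one triangle of each kind, with the same direction, and we keep both copies. Each boundary edge occurs in just one triangle, which is of the first kind.

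The boundary consists of three directed paths of length four: from $(0,0)$ to $(4,0)$, from there to $(4,4)$, and back to $(0,0)$. Identify the three corners with $o$, and identify the three paths with the cycles $C_y$ of the three entries of the clause. This creates no loops, since an edge between inner points of two different paths joins vertices with superscripts $1$ and $3$. The graph $G_\varphi$ is an edge-disjoint union of $16m$ directed triangles. So it is Eulerian, it has $48m$ edges, and $P(G_\varphi)\le32m$.

**Lemma 6.** *If $\varphi$ is satisfiable, then $D_4(G_\varphi)=32m$. If every assignment violates at least $r$ clauses, then $P(G_\varphi)\le32m-r$.*

*Proof.* We use the residues $0,1,2,3$ modulo $4$ as labels. Given a satisfying assignment, let $d_y=2$ if $y$ is true and $d_y=1$ otherwise. Label $o$ by $0$ and $y^t$ by $td_y$.

The values $d_1,d_2,d_3$ of the entries of a clause sum to $4$. Label the point $(a,b)$ of its grid by $ad_1+bd_2$. This agrees with the labels on all three boundary paths. Along each triangle the label increases by $d_1,d_2,d_3$ modulo $4$, in some order. An edge with increment $d$ changes the label by $d$ if it is forward and by $d-4$ if it is not. The three changes sum to zero, so exactly two edges of each triangle are forward.

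Conversely, fix any ordering. Each triangle has one or two backward edges. Let $\beta_y\ge1$ be the number of backward edges of $C_y$, and declare $y$ true if $\beta_y=2$.

Suppose that all sixteen triangles of a clause have exactly one backward edge. Count the backward edges in the triangles of the first kind, and subtract those in the triangles of the second kind. The interior edges cancel, so the three values $\beta_y$ of the clause sum to $10-6=4$. They must be $2,1,1$ in some order, and the clause is satisfied. Thus every violated clause contains a triangle with two backward edges. $\square$

**Proof of Theorem 2:** For some $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon m$ clauses. This follows from the PCP theorem [ALM+98] and Schaefer's reduction from 3-SAT [Sch78], which replaces each clause by a gadget of constant size. Lemma 6 then gives (a) with $\eta=\epsilon/48$.

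For (b), take the clause $(w,w,w')$ and the clauses $(y_r,y_{r+1},w)$ for $r\in\mathbb Z_{81}$. The first clause forces $w$ to be false. The others then ask for a $2$-coloring of an odd cycle. So $P(G_\varphi)\le32m-1$.

Set $w$ false and $w'$ true, and label the grid of the first clause as in Lemma 6. Its vertices receive the corresponding integral vectors. Every other vertex is *attached* to one variable $y_r$. The vertices attached to $y_r$ are $y_r^1,y_r^2,y_r^3$ and the three interior points of the grid of $(y_r,y_{r+1},w)$. A truth value for $y_r$ determines their labels as in Lemma 6, where for the interior points we suppose that $y_{r+1}$ has the opposite value.

Choose unit vectors $p_r$ in a plane orthogonal to $v_0$, each obtained from the previous one by a rotation through $80\pi/81$. For a vertex attached to $y_r$, assign $\frac12(v_0+p_r)$ to the label it has when $y_r$ is true, and $\frac12(v_0-p_r)$ to the label it has when $y_r$ is false. If the two labels coincide, add the vectors. The two vectors are orthogonal and sum to $v_0$, and all inner products $\frac14(1\pm p_r\cdot p_{r'})$ are nonnegative. So the solution is feasible for $(S_4)$.

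On the grid of $(y_r,y_{r+1},w)$, the inner products are those of a distribution on $(y_r,y_{r+1})$ in which the two variables agree with probability

$$
\frac{1-\cos(\pi/81)}{2}\le\frac{\pi^2}{4\cdot81^2}.
$$

When they disagree, the grid has $32$ forward edges. Summing over the $81$ grids gives $S_4(G_\varphi)\ge32m-8\pi^2/81>32m-1$. $\square$

## 6 Discussion

On Eulerian graphs, Newman's relaxation is always a lower bound on the best ordering if and only if it has at most three positions. Both ends of the sandwich in Theorem 1 are NP-hard on these graphs. For $P$ this was shown by Perrot and Pham [PP15]. For $D_3$, replacing each edge of an undirected graph by two opposite edges gives the maximum $3$-cut problem.

One may ask whether the output can also use a bounded number of positions. Nakajima and Živný [NŽ25b] classified the undirected version of this question. For fixed $2\le k\le K$, consider finding a $K$-cut of a multigraph that is as large as its maximum $k$-cut. They show that this is tractable if $k=2$ and $K\ge3$, and is otherwise NP-hard under the Unique Games Conjecture. (A proof of the conjecture has been announced in [Ope26].)

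Doubling the edges transfers their hardness result to Eulerian graphs. Their algorithm transfers too. In an Eulerian graph $D_2$ is half of the maximum cut, and either a labeling or its reverse makes half of its cut edges forward. Together with Theorems 1 and 2, this gives a complete classification under the conjecture. Matching $D_k$ with $K$ positions on Eulerian graphs is tractable when $k=2$ and $K\ge3$, and when $k=3$ and $K$ is unbounded. All other cases are NP-hard. The case in Theorem 1 is thus the only tractable one beyond $k=2$.

The complex vectors and the Gaussian projection come from [GW04], where the circle is divided into three sectors. We keep the whole circular order instead. Cucuringu [Cuc16] also ranks by sorting angles, which he obtains by angular synchronization. The graphs of Section 5 encode instances of cyclic ordering, a problem proved NP-complete by Galil and Megiddo [GM77]. Lemma 6 shows that it stays hard when a solution with only four distinct points is promised. The numbers $\beta_y$ are winding numbers, an invariant used for promise problems in [KOWŽ23].

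We have not determined whether $S_3(G)\le P(G)$ holds for all directed graphs. Theorem 1 shows that it can fail by a factor of at most $\frac{12}{11}$.
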